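\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Th}{\mathsf{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Revenue-Neutral Interventions for\\ Data Markets with Externality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study fixed-price data markets with $n$ buyers and $k$ sellers, where each purchase harms the other buyers. Hossain and Chen gave a revenue-neutral transaction cost whose dominant-strategy equilibrium has welfare regret at most $n(1-\alpha)+\Delta$. Here $\alpha$ is the rate charged and $\Delta$ is the total error of the platform's externality predictions. We improve both terms. Announcing a random rate with mean $\alpha$ replaces $1-\alpha$ by the root $\rho\le 1$ of $\rho\ln(e/\rho)=1-\alpha$, which is optimal. No posted cost with dominant strategies avoids the term $\Delta$, so we next let buyers report their utilities. We construct a dominant-strategy, exactly revenue-neutral intervention that needs no predictions and has regret $O(k2^{k/2})$ for any number of buyers. The standard method of excluding a random buyer has regret of order $\min\{n,2^k\}$. Finally, we prove a lower bound for all truthful revenue-neutral interventions, which shows that the optimal regret is $\min\{n,2^{k/2}\}$ up to factors polylogarithmic in $n$.
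\end{abstract}

\section{Introduction}
A firm that buys data usually gains at its competitors' expense. Since a dataset can be sold any number of times, a marketplace with posted prices can end up with purchases that benefit each buyer and leave the group no better off. A platform can respond by moving money from those who cause harm to those who suffer it. Two properties make such an intervention attractive. Buyers should have dominant strategies, so that they need not speculate about their rivals. The transfers should also sum to zero, so that no welfare leaves the market.

Hossain and Chen \cite{HC} obtain both properties by charging for a fraction $\alpha$ of the predicted harm. Their main theorem bounds the lost welfare by $n(1-\alpha)+\Delta$. This is strong when predictions are good. If the prediction error is a constant per buyer, however, then $\Delta$ has order $n$, as does the loss without intervention. They leave open whether their cost is optimal and whether externalities can be elicited truthfully. We therefore ask:
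\begin{itemize}
\item Can a cost of the same average size, built from the same information, lose less welfare?
\item Can the platform do without predictions and keep dominance and revenue neutrality?
\item How much welfare must be lost to have these two properties together?
\end{itemize}

\subsection{Our contributions}
Section \ref{sec:model} sets up the market. In section \ref{sec:posted}, buyers only place orders, as in \cite{HC}. We lower the regret to $n\rho(\alpha)+\Delta$ with a cost whose expectation is exactly that of \cite{HC}. For example, $\rho(1/2)<0.19$, and $\rho(\alpha)/(1-\alpha)\to0$ as $\alpha\to1$. The first term is optimal, and the second is optimal up to a factor $1-2^{-k}$ (Theorem \ref{thm:posted}).

Removing $\Delta$ thus requires a change of protocol. In section \ref{sec:reports}, buyers report their utilities and the platform draws their orders. Our main result is a truthful, revenue-neutral intervention with regret $O(k2^{k/2})$, independent of $n$ and of prediction quality (Theorem \ref{thm:main}). It is built from a convex polynomial of low degree that approximates the maximum function. Section \ref{sec:lower} shows that every such intervention has regret $\Omega(\min\{n,2^{k/2}\}/\log^6n)$, and regret $\Omega(n)$ once $2^k>24n^2$ (Theorem \ref{thm:lower}).

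\section{Related Works}
The closest work is \cite{HC}, whose model we use. Agarwal et al.\ \cite{ADHR} design data auctions with externality, in which the seller collects revenue. Liu, Farina and Ozdaglar \cite{LFO} use balanced transfers to sustain a prescribed optimal profile of a game. Our platform does not know which profile is optimal. Our random rate adapts the regret-equalizing prices of Bergemann and Schlag \cite{BS}.

Dominant strategies, budget balance and efficiency are incompatible in general \cite{GL}. Faltings \cite{Fal} keeps the first two by ignoring a random agent, the \emph{sink}, who absorbs the other agents' payments; see also \cite{Guo}. Nath and Sandholm \cite{NS} prove that neutral deterministic mechanisms need a sink. For randomized mechanisms, their lower bounds cover a class of sink mechanisms and the case of two agents. The random sink is the best prior method we know for our problem, and Proposition \ref{prop:sink} records what it achieves here. Our improvement uses a feature of data markets that is absent from \cite{NS}: the \emph{total} harm of an order is bounded.

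Several of our tools are classical. Groves payments \cite{Gro} can be balanced when optimal welfare is a polynomial of low degree, an idea going back to Groves and Loeb \cite{GrL}; see \cite{LM,LT}. Applying these payments to lotteries is the maximal-in-distributional-range method \cite{DD}. The square root in $2^{k/2}$ is the one in the approximate degree of OR \cite{NiS}. Our lower bound uses a variant of \v{S}palek's dual polynomial \cite{Spa}, dual block composition (surveyed in \cite{BT}) and Herrmann's flat filter \cite{Her}. The new steps are to make the approximating polynomial convex with a probability vector as its gradient, and to obtain a matching obstruction for mechanisms that need not be polynomial.

\section{Model}\label{sec:model}
\paragraph{Market Structure:} There are $n\ge2$ buyers and $k\ge1$ sellers with fixed prices. An \emph{order} is a set of sellers. The set $\Gamma$ of orders has size $m=2^k$, and $S=(\gamma_1,\dots,\gamma_n)$ is an order profile.

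\paragraph{Buyer's Utility:} Buyers are risk neutral, so we work with expected values. Ordering $\gamma$ gives buyer $i$ a gain $g_i(\gamma)\in[-1,1]$ net of prices, with $g_i(\emptyset)=0$. It costs each other buyer $j$ an amount $e_{ji}(\gamma)\ge0$. An \emph{instance} is a collection of such functions with
\begin{equation}\label{eq:norm}
\sum_{j\ne i}e_{ji}(\gamma)\le1\qquad\text{for all } i,\gamma .
\end{equation}
Each buyer knows her gains and the externalities she suffers. If the platform charges her $\T_i$, her utility is $g_i(\gamma_i)-\sum_{j\ne i}e_{ij}(\gamma_j)-\T_i$. When the charges sum to zero, social welfare is
\[
sw(S)=\sum_i\Big(g_i(\gamma_i)-\sum_{j\ne i}e_{ji}(\gamma_i)\Big),
\]
so welfare losses can be computed one order at a time.

\paragraph{Game and Solution Concept:} Buyers move simultaneously. The \emph{welfare regret at equilibrium} (WRaE) is $\max_S sw(S)$ minus the welfare of the best equilibrium, in expectation over the platform's randomness. When buyers file reports, we evaluate the truthful equilibrium.

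\paragraph{Predictions:} The platform may hold predictions $\hat e_{ji}\ge0$ satisfying \eqref{eq:norm}. With $b_{ji}=e_{ji}-\hat e_{ji}$, their error is
\[
\Delta=\sum_i\sum_{j\ne i}\max_{\gamma,\gamma'}|b_{ji}(\gamma)-b_{ji}(\gamma')|,
\]
which is $\Delta_b^{max}$ in \cite{HC}. The cost studied there is
\begin{equation}\label{eq:HC}
\T^\alpha_i(S)=\alpha\sum_{j\ne i}\big(\hat e_{ji}(\gamma_i)-\hat e_{ij}(\gamma_j)\big),\qquad \alpha\in[0,1].
\end{equation}
Theorem 1 of \cite{HC} states that it gives dominant strategies and WRaE at most $n(1-\alpha)+\Delta$, and that its worst-case WRaE is at least $n(1-\alpha)$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For a signed measure $\nu$, we write $\|\nu\|$ for its $\ell_1$ norm and $\nu(f)=\sum_y\nu(y)f(y)$.

\section{Data Markets Game with Posted Costs}\label{sec:posted}
We begin with interventions that ask buyers for nothing but their orders.

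\begin{definition}[Posted Cost]
A posted cost is a random function $S\mapsto(\T_i(S))_i$ with $\sum_i\T_i(S)=0$, whose law depends only on the predictions. It is drawn and announced before buyers order. Let $\sigma_i$ be the largest change in $\T_i(S)$ that buyer $i$ can cause by changing her own order. The cost has \emph{intensity} at most $\alpha$ if $\frac1n\sum_i\E\sigma_i\le\alpha$ for all predictions.
\end{definition}

The cost \eqref{eq:HC} has intensity at most $\alpha$. Let $\rho=\rho(\alpha)\in[0,1]$ solve $\rho\ln(e/\rho)=1-\alpha$, with $\rho(1)=0$. Then $\rho<1-\alpha$ for $0<\alpha<1$. We propose to draw a rate $a\in[0,1]$ with
\[
\Pb[a\le s]=\min\{1,\rho/(1-s)\}\qquad(0\le s<1)
\]
and to post $\T^a$. Since $\E a=\int_0^{1-\rho}(1-\frac{\rho}{1-s})\,ds=\alpha$, this cost has expectation $\T^\alpha$ and intensity at most $\alpha$. The realized rate may exceed $\alpha$.

\begin{theorem}\label{thm:posted}
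With the random rate, every buyer has a dominant strategy and WRaE is at most $n\rho(\alpha)+\Delta$. Moreover:
\begin{enumerate}
\item[(a)] Every posted cost of intensity at most $\alpha$ has worst-case WRaE at least $n\rho(\alpha)$, even with exact predictions.
\item[(b)] For $\Delta\le n$, every posted cost that always gives dominant strategies has worst-case WRaE at least $(1-2^{-k})\Delta$ on instances with error $\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound:} Fix $i$ and put $\hat e=\sum_{j\ne i}\hat e_{ji}$. At rate $s$, any maximizer $\gamma(s)$ of $g_i-s\hat e$ is dominant. Let $V(s)$ be the maximum and let $y(s)=\hat e(\gamma(s))\in[0,1]$. The function $V$ is convex with subgradient $-y$, so $y$ is nonincreasing. Measured by $g_i-\hat e$, the loss at rate $a$ is
\[
V(1)-V(a)+(1-a)y(a)=\int_a^1\big(y(a)-y(s)\big)\,ds .
\]
For $v\in[0,1]$, let $s_v=\sup(\{0\}\cup\{s\in[0,1]:y(s)>v\})$. If $y(a)>v\ge y(s)$, then $a\le s_v\le s$. The loss is therefore at most $\int_0^1(1-s_v)\one[a\le s_v]\,dv$, whose expectation is at most $\rho$. Passing to the true externalities adds at most $\sum_{j\ne i}\max_{\gamma,\gamma'}|b_{ji}(\gamma)-b_{ji}(\gamma')|$. Summing over $i$ gives the bound.

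\emph{Lower bound (a):} Let the worst-case WRaE be $nr$; we may assume $r<1$. Give each nonempty order gain $v\in(0,1)$ and total externality $1$, and give $\emptyset$ no externality. A buyer with $\sigma_i<v$ never orders $\emptyset$ in equilibrium, and so loses welfare $1-v$. Hence $\frac1n\sum_i\Pb[\sigma_i<v]\le r/(1-v)$. The law of the cost does not depend on $v$, so
\[
\alpha\ge\int_0^{1-r}\Big(1-\frac r{1-v}\Big)dv=1-r\ln(e/r).
\]
It follows that $r\ge\rho$.

\emph{Lower bound (b):} Take zero predictions. If the gains of nonempty orders are drawn independently and uniformly from $[0,\xi]$, dominant orders are almost surely unique. Fix gains for which this holds almost surely over the cost. The law of buyer $i$'s order does not depend on the true externalities, and some order $\gamma_i^\circ$ has probability at most $2^{-k}$. Let $\gamma_i^\circ$ be harmless, and let each of her other orders cost one fixed rival $\Delta/n$. The error is $\Delta$, and the regret is at least $(1-2^{-k})(\Delta-n\xi)$. Let $\xi\to0$.
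\end{proof}

\section{Data Markets Game with Reported Utility}\label{sec:reports}
Part (b) holds because the harm a buyer suffers has no effect on her order. We now let her state it.

\begin{definition}[Reporting Intervention]
Each buyer $j$ reports $g_j$ and $(e_{ji})_{i\ne j}$, with values in $[-1,1]$ and $[0,1]$ respectively. The platform then draws an order profile and sets charges. The intervention is \emph{truthful} if the true report maximizes each buyer's expected utility, whatever the others report. It is \emph{revenue-neutral} if the charges sum to zero whenever the reports form an instance.
\end{definition}

Our baseline is the mechanism of \cite{Fal}, applied to each buyer $i$'s order. Draw a uniform sink $j\ne i$, replace her report of $e_{ji}$ by $\hat e_{ji}$, and choose the order that maximizes the resulting welfare. Each buyer other than the sink receives the total value of that order to everyone else, computed from these modified reports. The sink pays for these transfers.

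\begin{prop}\label{prop:sink}
The random sink is truthful and revenue-neutral, with WRaE at most $\Delta/(n-1)$. With zero predictions, its worst-case WRaE is $\Theta(\min\{n,2^k\})$.
\end{prop}
\begin{proof}
The sink's report is unused, and everyone else faces Groves payments. The loss on order $i$ is at most the range of $b_{ji}$, and averaging over $j$ gives the first bound. With zero predictions, this range is at most $1$, and $\Delta\le n2^k$ by \eqref{eq:norm}. For tightness, give each buyer $s=\min\{2^k-1,n-1\}$ orders of gain $1/2$, each of which costs a different rival $1$. Let all other values be zero. Each buyer's order then loses $1/2$ with probability $s/(n-1)$.
\end{proof}

Our main theorem does almost quadratically better.

\begin{theorem}\label{thm:main}
For all $n$ and $k$, there is a truthful, revenue-neutral intervention that uses no predictions and has WRaE at most $Ck2^{k/2}$ on every instance.
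\end{theorem}

We use the gradient of a convex function as the lottery over orders. Convexity gives truthfulness. If the function is a polynomial of degree below $n$, each monomial of the budget imbalance omits some buyer, and it can be charged to her without affecting her incentives. The next lemma supplies the polynomial; its proof is in Appendix \ref{app:poly}.

\begin{lemma}\label{lem:poly}
For $m=2^k$ and $\varepsilon\in(0,1]$, there is a polynomial $\Phi$ in $m$ variables, of degree at most $C_0k\sqrt m/\varepsilon$ for an absolute constant $C_0$, that is convex on $[-1,1]^m$ and there satisfies
\[
\partial_\gamma\Phi\ge0,\qquad\sum_\gamma\partial_\gamma\Phi\le1,\qquad\big|\Phi(x)-\max_\gamma x_\gamma\big|\le C\varepsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon=C_0k\sqrt m/(n-1)$. If $\varepsilon>1$, charge nothing and give each buyer the order with her highest reported gain. The regret is at most $n\le Ck\sqrt m$. Otherwise take $\Phi$ from Lemma \ref{lem:poly}, and on $B=[-3,1]^\Gamma$ define
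\[
F(w)=w_\emptyset+4\Phi\big((w-w_\emptyset\one)/4\big).
\]
This polynomial has degree at most $n-1$. On $B$ it is convex and within $C\varepsilon$ of $\max_\gamma w_\gamma$. Its gradient is a probability vector, since $\partial_\gamma F=\partial_\gamma\Phi$ for $\gamma\ne\emptyset$ and $\partial_\emptyset F=1-\sum_{\gamma\ne\emptyset}\partial_\gamma\Phi$. Extend it to a convex function on $\mathbb R^\Gamma$ by
\[
\bar F(w)=\max_{y\in B}\big\{F(y)+\langle\nabla F(y),w-y\rangle\big\}.
\]
Let $p(w)=\nabla F(y)$ for a maximizer $y$, taking $y=w$ when $w\in B$. Then $p(w)$ is both a lottery and a subgradient of $\bar F$ at $w$.

For vectors $v_1,\dots,v_n\in\mathbb R^\Gamma$ with sum $w$, expand $nF(w)-\langle\nabla F(w),w\rangle$ in their coordinates. Every monomial has degree below $n$, so it omits some $v_j$. Grouping the monomials gives polynomials $h_j$ with
\begin{equation}\label{eq:split}
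nF(w)-\langle\nabla F(w),w\rangle=\sum_jh_j(v_{-j}).
\end{equation}

\emph{Intervention:} Treat each buyer $i$'s order separately. From the reports, set $v_i=g_i$, $v_j=-e_{ji}$ for $j\ne i$, and $w=\sum_jv_j$. Draw $\gamma_i$ from $p(w)$, and charge every buyer $j$, including $i$, the amount
\[
t_j=\langle p(w),v_j\rangle-\bar F(w)+h_j(v_{-j}).
\]
A buyer's total charge is the sum over the $n$ orders. Utilities add across orders, and different orders use disjoint parts of each report. It therefore suffices to analyze one order.

\emph{Truthfulness:} Fix any reports $v_{-j}$. Suppose that $j$ has true vector $v_j$ and reports $v_j'$, and let $w$ and $w'$ be the corresponding sums. Her expected utility is
\[
\bar F(w')+\langle p(w'),w-w'\rangle-h_j(v_{-j})\le\bar F(w)-h_j(v_{-j}),
\]
with equality when $v_j'=v_j$.

\emph{Revenue neutrality:} If the reports satisfy \eqref{eq:norm}, then $w\in B$. So $\bar F(w)=F(w)$ and $p(w)=\nabla F(w)$, and \eqref{eq:split} gives $\sum_jt_j=0$.

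\emph{Welfare:} Since $0\in B$, convexity shows that the expected welfare from this order is
\[
\langle\nabla F(w),w\rangle\ge F(w)-F(0)\ge\max_\gamma w_\gamma-2C\varepsilon .
\]
The total regret is at most $2Cn\varepsilon=O(k\sqrt m)$.
\end{proof}

We add two remarks. First, a platform that knows an upper bound $\Delta$ on its error can choose between Proposition \ref{prop:sink} and Theorem \ref{thm:main}. It then guarantees $\min\{\Delta/(n-1),\,Ck2^{k/2}\}$ in place of $n(1-\alpha)+\Delta$.

Second, false reports that violate \eqref{eq:norm} need not cause a deficit. The charges are unbalanced only if $w\notin B$. In that case the claims against some order exceed $2$, so \eqref{eq:norm} still fails after any one buyer is removed. The imbalance is bounded, because reports are. It is therefore covered by a large fixed fine on each buyer whose rivals' reports already violate \eqref{eq:norm}. This fine changes no incentives and is never levied at the truthful equilibrium.

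\section{Limits of Revenue-Neutral Intervention}\label{sec:lower}
We now show that the exponent in Theorem \ref{thm:main} cannot be lowered. The result covers randomized interventions with arbitrarily large charges and any fixed predictions.

\begin{theorem}\label{thm:lower}
Let $R$ be the worst-case WRaE of a truthful, revenue-neutral intervention.
\begin{enumerate}
\item[(a)] If $2^k>24n^2$, then $R\ge n/2000$.
\item[(b)] If $k\ge7$ and $n$ exceeds an absolute constant, then $R\ge c\min\{n,2^{k/2}\}/\log^6n$.
\end{enumerate}
\end{theorem}

The proof starts by turning an intervention into an approximation. A \emph{table} is a nonnegative matrix $a$ with a row for each buyer, a column for each nonempty order, and column sums at most $1$. Put $W(a)=\max_{\gamma\ne\emptyset}(1-\sum_ja_{j\gamma})$. A function of $n$ arguments, here the rows, is a \emph{leave-one-out sum} if it has the form $\sum_jH_j(a_{-j})$.

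\begin{lemma}\label{lem:reduce}
If $R\le\delta n$ with $\delta\in(0,1]$, then some leave-one-out sum $H$ satisfies $|H-W|\le\eta$ on all tables, where $\eta=2\delta\ln(e/\delta)$.
\end{lemma}
\begin{proof}
A table $a$ defines an instance $\I(a)$ by $g_j(\gamma)=1-a_{j\gamma}$ and $e_{ji}(\gamma)=a_{j\gamma}$, with all values zero at $\emptyset$. Buyer $j$'s report depends only on row $j$. Let $U_j(a)$ be her truthful expected utility. Put $z_\gamma=1-\sum_ja_{j\gamma}$ and $z_\emptyset=0$.

Fix $j$. For $t\in[0,1]$, form a table $a^{j,t}$ by adding $(1-t)z$ to row $j$. The table $a^{j,0}$ has all column sums equal to $1$, so it is determined by $a_{-j}$. Let $X_j(t)\in[0,W(a)]$ be the expectation of $\frac1n\sum_iz_{\gamma_i}$ for the orders drawn on $\I(a^{j,t})$. The welfare there is $ntX_j(t)$ and the optimum is $ntW(a)$. Hence $W(a)-X_j(t)\le\min\{1,\delta/t\}$.

Buyer $j$'s value for a fixed order profile is affine in $t$, with slope $\sum_iz_{\gamma_i}$. By truthfulness, $t\mapsto U_j(a^{j,t})$ is convex with subgradient $nX_j(t)$. Therefore
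\[
\frac{U_j(a)-U_j(a^{j,0})}{n}=\int_0^1X_j(t)\,dt\in\big[W(a)-\delta\ln(e/\delta),\,W(a)\big].
\]
Revenue neutrality gives $\frac1n\sum_jU_j(a)\in[W(a)-\delta,W(a)]$. Summing the display over $j$ shows that $H(a)=-\sum_jU_j(a^{j,0})/(n(n-1))$ has the required accuracy.
\end{proof}

For part (b) we need a signed measure on column totals that detects a small column, but nearly vanishes once a small random fraction of the mass is deleted. View $y\in\{0,\dots,N\}^{2M}$ as a list of token counts. Let $\Th_t$ be the operator on signed measures that keeps each token independently with probability $e^{-t}$. These operators form a semigroup of $\ell_1$ contractions. Put
\[
\beta=\lceil20\log_2n\rceil,\qquad\Lambda=n\beta,\qquad\K=\int_0^\infty\Lambda e^{-\Lambda t}\,\Th_t\,dt .
\]
The following lemma is proved in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
Let $n$ be sufficiently large and $48\le M\le n^2$. There are integers $1\le\theta\le N\le Cn\beta^5/\sqrt M$ and a signed measure $\psi$ on $\{0,\dots,N\}^{2M}$ of total mass zero such that, for $I(y)=\one[\min_\gamma y_\gamma\ge\theta]$,
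\[
\|\psi\|\le16,\qquad\psi(I)\ge\tfrac12,\qquad\|\K^r\psi\|\le32\cdot2^{-r}\quad(r=1,\dots,\Lambda).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\delta$, $\eta$ and $H$ be as in Lemma \ref{lem:reduce}. In both parts, each unused column has a $1$ in row $1$ and zeros elsewhere.

\emph{Part (a):} Take $M\le24n^2$ and $\ell\in\mathbb Z_{\ge0}^n$ with $|\ell|=\sum_j\ell_j\le M$. Choose uniformly random disjoint subsets of the first $M$ columns, of sizes $\ell_1,\dots,\ell_n$, and use their indicators as the rows. Then $W=\one[|\ell|<M]$. The law of the rows other than $j$ depends only on $\ell_{-j}$. So the average of $H$ is a leave-one-out sum $H_M(\ell)$ within $\eta$ of $\one[|\ell|<M]$.

Let $\lambda=1-1/n$ and $G(z)=(1-\lambda)/(1-\lambda z)$. Let $u_s$ be the distribution with generating function $G^s$, and put $Y(l)=u_2(l)/u_3(l)=2n/(l+2)$. Under $u_3$ we have $\E Y=1$ and $\E Y^2=\sum_l2(1-\lambda)\lambda^l\frac{l+1}{l+2}\le2$. Define
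\[
Q_\ell(z)=(1-z)^2\prod_j\big(1-Y(\ell_j)G(z)\big)=\sum_{d\ge0}q_d(\ell)z^d,\qquad
\nu_M(\ell)=q_{M-|\ell|}(\ell)\prod_ju_3(\ell_j).
\]
The sum of $\nu_M$ over any one coordinate is a coefficient of a multiple of $G^3-G^2\cdot G=0$. Hence $\nu_M$ annihilates leave-one-out sums, including constants, and
\begin{equation}\label{eq:face}
\nu_M(\{|\ell|=M\})\le\eta\|\nu_M\|.
\end{equation}

Now let the $\ell_j$ be independent with law $u_3$. The coefficient $q_0=\prod_j\ell_j/(\ell_j+2)$ lies in $[0,1]$ and has mean $(1-1/n)^n\ge1/4$. Also $\E|\ell|<3n^2$, so $\Pb[|\ell|>24n^2]\le1/8$. Summed over $M\le24n^2$, the left side of \eqref{eq:face} is thus at least $1/8$.

On $|z|=1$ we have $\operatorname{Re}(1/G)\ge1$, so $\E|1-YG|^2\le1-2\operatorname{Re}G+2|G|^2\le1$. Since $|1-\lambda z|^2\ge\lambda|1-z|^2$, we also have $|1-z|^2|G'|\le1/n$. The product rule and independence give $(\E|Q_\ell'(z)|^2)^{1/2}\le4+\sqrt2$. By Cauchy--Schwarz and Parseval,
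\[
\sum_M\|\nu_M\|\le\E\sum_d|q_d|\le1+\frac\pi{\sqrt6}(4+\sqrt2)<8 .
\]
Hence $\eta\ge1/64$, which rules out $\delta=1/2000$.

\emph{Part (b):} Apply Lemma \ref{lem:dual} with $M=\min\{2^{k-1}-1,n^2\}$. Let $x$ be a nonnegative integer $n\times2M$ matrix with column totals $y_\gamma\le N$. Form a table $a(x,s)$ from $x/N$ and one further column, whose only nonzero entry is $s/N$ in row $1$. Then $W(a(x,s))=1-\min\{s,\min_\gamma y_\gamma\}/N$. So
\[
\tilde H(x)=N\big(H(a(x,\theta-1))-H(a(x,\theta))\big)
\]
is a leave-one-out sum within $2N\eta$ of $I(y)$. Suppose that $2N\eta\le1/64$; in particular $|\tilde H|\le2$. If $x^A$ denotes $x$ with the rows in $A$ set to zero, then
\begin{equation}\label{eq:ie}
\sum_{A\subseteq[n]}(-1)^{|A|}\tilde H(x^A)=0 .
\end{equation}

For $A\ne[n]$, deal the tokens $y$ to the rows outside $A$ as follows. Draw $\mathrm{Dirichlet}(\beta,\dots,\beta)$ weights on those rows, and place each token independently according to the weights. Let $f_A(y)$ be the resulting expectation of $\tilde H$. Then $\psi(f_\emptyset)\ge\frac12-\frac{16}{64}=\frac14$.

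Deal $y$ to all rows, and let $1\le s=|A|<n$. The total weight $\zeta$ outside $A$ has law $\mathrm{Beta}((n-s)\beta,s\beta)$ and is independent of the relative weights outside $A$. The $\psi$-integral of $\E\tilde H(x^A)$ is therefore $(\E\Th_{-\ln\zeta}\psi)(f_A)$. The Beta moment formula
\[
\E\zeta^u=\prod_{l=(n-s)\beta}^{n\beta-1}\frac l{l+u}
\]
shows that $-\ln\zeta$ is a sum of $s\beta$ independent exponential variables with rates $l<\Lambda$. Each of these is an exponential of rate $\Lambda$ plus an independent nonnegative variable, because
\[
\frac l{l+u}=\frac\Lambda{\Lambda+u}\Big(\frac l\Lambda+\Big(1-\frac l\Lambda\Big)\frac l{l+u}\Big).
\]
Thus $\|\E\Th_{-\ln\zeta}\psi\|\le\|\K^{s\beta}\psi\|$. The term $A=[n]$ in \eqref{eq:ie} is constant, so it integrates to zero. Integrating \eqref{eq:ie} gives
\[
\tfrac14\le\psi(f_\emptyset)\le64\sum_{s\ge1}n^s2^{-s\beta},
\]
which is false for large $n$. Hence $2\delta\ln(e/\delta)>1/(128N)$. As $N\le n^2$ for large $n$, we get $\delta\ge c/(N\log n)$, and so $R\ge c\sqrt M/\log^6n$.
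\end{proof}

\section{Discussion}
Without reliable predictions, the price of combining dominant strategies with revenue neutrality is $\min\{n,2^{k/2}\}$, up to factors polylogarithmic in $n$. For large $k$, the best bound valid for every $n$ lies between $c2^{k/2}$ and $Ck2^{k/2}$. The regret per buyer can be made to vanish when $k\le(2-\epsilon)\log_2n$ for a fixed $\epsilon>0$, and cannot when $k\ge2\log_2n+5$. The random sink reaches only about $\log_2n$ sellers, half as many.

Theorem \ref{thm:main} asks more of the market than a posted cost does. Buyers report values for every order and accept a lottery. We have not bounded the individual terms $h_j$, so the charges may be large, and we claim neither individual rationality nor efficient computation. It remains open what regret is possible with bounded charges, or when buyers report externalities but keep their gains private. Closing the logarithmic gaps is also open.

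\appendix
\section{Section \ref{sec:reports} Proofs}\label{app:poly}
\subsection{Proof of Lemma \ref{lem:poly}}
\begin{proof}
We approximate $\one[\max_\gamma x_\gamma>0]$ by a monotone submodular polynomial and integrate over thresholds. Submodularity will make the Hessian diagonally dominant. We may assume that $\varepsilon=2^{-s^*}$ for an integer $s^*\ge0$.

For $y=\sin\vartheta$, put $J_r(y)=\big(\sin(r\vartheta)/(r\sin\vartheta)\big)^2$. This is a polynomial of degree $r-1$ in $y^2$. On $[-1,1]$ it satisfies $0\le J_r\le\min\{1,(ry)^{-2}\}$, and $J_r\ge(2/\pi)^2$ for $|y|\le1/r$.

\emph{An outer polynomial.} Let
\[
P(y)=\frac1Z\int_y^1(z-y)J_r(\sqrt z)^3\,dz,\qquad Z=\int_0^1zJ_r(\sqrt z)^3\,dz\ge cr^{-4}.
\]
On $[0,1]$, the polynomial $P$ is nonnegative, nonincreasing and convex, with $P(0)=1$. The bounds on $J_r$ give $|P'|\le Cr^2$ and $P(y)\le C/(r^2y)$. Choose $r=\Theta(\sqrt m)$ so that $P(1/(2m))\le1/4$. Then $\deg P=O(\sqrt m)$ and $|P'|\le C_1m$ for an absolute constant $C_1$.

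\emph{Step polynomials.} For $h\in(0,1]$ and an integer $q\ge2$, take $r=\lceil12/h\rceil$ and set
\[
\sigma_{h,q}(u)=\int_{-1}^{u/4}J_r^q\Big/\int_{-1}^1J_r^q .
\]
This polynomial has degree $O(q/h)$. It increases from $0$ to $1$ on $[-4,4]$ and equals $1/2$ at $0$. For $h\le v\le4$,
\[
\sigma_{h,q}(-v)\le(\pi/2)^{2q}(rv/4)^{1-2q}\le(h/v)^q .
\]
For $0\le s\le s^*$, put $h_s=2^s\varepsilon$, $q_s=k+3s+2$ and $\phi_s(u)=\sigma_{h_s/2,\,q_s}(u-h_s)$. On $[-3,3]$ we have $\phi_s(u)\ge1/2$ for $u\ge h_s$. For $0\le v\le3$,
\begin{equation}\label{eq:tail}
\phi_s(-v)\le2^{-q_s}\Big(\frac{h_s}{h_s+v}\Big)^2\le\frac{2^{-s}}m\Big(\frac\varepsilon{\varepsilon+v}\Big)^2 .
\end{equation}

\emph{A submodular threshold.} On $[-3,3]^m$ define
\[
G(x)=1-\prod_{s=0}^{s^*}P\Big(\frac1m\sum_\gamma\phi_s(x_\gamma)\Big),
\]
and put $\chi=C_1\sum_s\phi_s$. The degree of $G$ is at most $C\sqrt m\sum_s(k+s)/(2^s\varepsilon)=O(k\sqrt m/\varepsilon)$. Each factor takes values in $[0,1]$, is nonincreasing in every coordinate, and has nonnegative mixed partial derivatives. By the product rule, the product has the same properties. Together with $|P'|\le C_1m$, this gives
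\begin{equation}\label{eq:G}
0\le G\le\min\Big\{1,\sum_\gamma\chi(x_\gamma)\Big\},\qquad
0\le\partial_\gamma G\le\chi'(x_\gamma),\qquad
\partial_\gamma\partial_{\gamma'}G\le0\ \ (\gamma\ne\gamma').
\end{equation}
Writing $v=\max_\gamma x_\gamma$, we claim that
\begin{equation}\label{eq:ind}
\big|G(x)-\one[v>0]\big|\le C\big(\varepsilon/(\varepsilon+|v|)\big)^2 .
\end{equation}
For $v\le0$ this follows from \eqref{eq:tail} and \eqref{eq:G}, and for $0<v<\varepsilon$ it is trivial. For $v\ge\varepsilon$, each $s$ with $h_s\le v$ contributes a factor of at most $1/4$, so $1-G\le(\varepsilon/\min\{v,1\})^2$.

\emph{Integration.} For $x\in[-1,1]^m$, let
\[
\Phi_0(x)=-2+\int_{-2}^2G(x-t\one)\,dt+\sum_\gamma\int_{-1}^{x_\gamma}\chi(u-2)\,du .
\]
This polynomial has degree $O(k\sqrt m/\varepsilon)$ and nonnegative partial derivatives. By \eqref{eq:tail}, $\chi(u-2)\le C\varepsilon^2/m$ for $|u|\le1$. With \eqref{eq:ind}, this gives $|\Phi_0(x)-\max_\gamma x_\gamma|\le C\varepsilon$. Moreover,
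\[
\sum_\gamma\partial_\gamma\Phi_0=G(x+2\cdot\one)-G(x-2\cdot\one)+\sum_\gamma\chi(x_\gamma-2)\le1+C\varepsilon^2 .
\]
Differentiating the equality shows that row $\gamma$ of the Hessian of $\Phi_0$ sums to
\[
\partial_\gamma G(x+2\cdot\one)-\partial_\gamma G(x-2\cdot\one)+\chi'(x_\gamma-2).
\]
By \eqref{eq:G}, this sum is nonnegative and the off-diagonal entries are nonpositive. The Hessian is thus diagonally dominant with nonnegative diagonal, so it is positive semidefinite. Take $\Phi=\Phi_0/(1+C\varepsilon^2)$.
\end{proof}

\section{Section \ref{sec:lower} Proofs}\label{app:dual}
\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
\emph{An annihilating measure.} For $D\ge1$, evaluate a polynomial of degree at most $D$ at $0$ by Lagrange interpolation from the nodes $1$ and $4i^2$, $1\le i\le D$. Node $1$ has weight $\prod_i4i^2/(4i^2-1)\le\pi/2$. Node $4i^2$ has absolute weight
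\[
\frac1{4i^2-1}\cdot\frac{2\,D!^2}{(D-i)!\,(D+i)!}\le\frac2{4i^2-1},
\]
and these weights sum to at most $1$. So there is a signed measure $\omega_D$ on $\{0,\dots,4D^2\}$, with $\omega_D(0)=1$ and $\|\omega_D\|\le4$, that annihilates all polynomials of degree at most $D$. We use it three times. For a large absolute constant $C_2$, set
\[
D_0=\lfloor\sqrt{M/48}\rfloor,\quad d=\lceil C_2n\beta^3/D_0\rceil,\quad N_0=4608\beta^2d,\quad N=4N_0,\quad\theta=2N_0+1 .
\]
Then $d\ge\beta^3$ and $N\le Cn\beta^5/\sqrt M$, and $N\le n^2$ for large $n$.

\emph{One column.} Put $\Omega(z)=\sum_u\omega_\beta(u)z^u$ and $q=-(1-z)^2/(4z)$, and define
\[
V(z)=\sum_{i<d}\binom{N_0}iq^i(1-q)^{N_0-i},\qquad\Psi(z)=z^{2N_0}\,\Omega(z)\big(1-V(z)\big).
\]
The polynomial $\Psi$ has exponents in $[N_0,N]$. It vanishes to order at least $2d$ at $1$, because $q^d$ divides $1-V$.

Suppose a polynomial has degree at most $E$, coefficient $\ell_1$ norm at most $L$, and a zero of order at least $s$ at $1$. By Taylor's theorem, its modulus on the unit disk is at most
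\begin{equation}\label{eq:taylor}
L\big(eE|1-z|/s\big)^s .
\end{equation}
Let $|z|=1$, so that $q=|1-z|^2/4$ and $V=\Pb[\mathrm{Bin}(N_0,q)<d]$. If $|1-z|\le1/(24\beta)$, then \eqref{eq:taylor} gives $|\Omega|\le4\cdot2^{-\beta}$. Otherwise $N_0q\ge2d$, and the Chernoff bound gives $V\le e^{-d/4}\le2^{-\beta}$. So $|\Omega V|\le4\cdot2^{-\beta}$ on the circle, and the coefficients of $\Omega V$ have $\ell_1$ norm at most $4N2^{-\beta}\le n^{-17}$.

The coefficient measure of $\Psi$ thus has total mass zero and lies within $n^{-17}$ of $\omega_\beta$ shifted by $\theta-1$. Its positive and negative parts have equal mass, between $1/2$ and $5/2$. Normalize them to probability measures $\mu_1$ and $\mu_0$ respectively. Then
\begin{equation}\label{eq:gap}
\mu_1(y<\theta)\ge1/3,\qquad\mu_0(y<\theta)\le2n^{-17}.
\end{equation}

The operator $\Th_t$ replaces $\Psi(z)$ by $\Psi(\xi)$, where $\xi=1-e^{-t}+e^{-t}z$. For $|z|=1$, a direct computation gives $1-|\xi|^2\ge(1-e^{-t})|1-\xi|^2$. If $|1-\xi|\le d/(4N)$, then \eqref{eq:taylor} gives $|\Psi(\xi)|\le5(e/8)^{2d}\le5e^{-2d}$. Otherwise
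\[
|\Psi(\xi)|\le5|\xi|^{N_0}\le5\exp\big(-(1-e^{-t})d^2/(128N)\big).
\]
Bounding each coefficient by the maximum on the circle, and using $10M(N+1)\le2^\beta$, we obtain
\begin{equation}\label{eq:decay}
M\,\|\Th_t(\mu_1-\mu_0)\|\le2^\beta\exp\big(-cd\min\{t,1\}/\beta^2\big),
\end{equation}
where $c$ does not depend on $C_2$.

\emph{Many columns.} Write $\mu_p=(1-p)\mu_0+p\mu_1$, let $\delta_\theta$ be the point mass at $\theta$, and put
\[
\psi_0=\sum_u\omega_{D_0}(u)\;\mu_{u/(4D_0^2)}^{\otimes M}\otimes\delta_\theta^{\otimes M}.
\]
This measure has total mass zero and norm at most $4$. By \eqref{eq:gap},
\[
\psi_0(I)\ge1-2Mn^{-17}-3e^{-M/(12D_0^2)}\ge0.9 .
\]
On $[0,1]$, the $D_0$-th derivative of $p\mapsto(\Th_t\mu_p)^{\otimes M}$ has norm at most $(M\|\Th_t(\mu_1-\mu_0)\|)^{D_0}$. The measure $\omega_{D_0}$ annihilates the lower Taylor terms. For $C_2$ large enough, \eqref{eq:decay} therefore gives
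\[
\|\Th_t\psi_0\|\le4\cdot2^{\beta D_0}e^{-3\Lambda\min\{t,1\}} .
\]
Now $\K^r=\E\Th_t$, where $t$ is a sum of $r$ independent exponentials of rate $\Lambda$, and $\E e^{-3\Lambda t}=4^{-r}$. Hence
\begin{equation}\label{eq:large}
\|\K^r\psi_0\|\le4\cdot2^{\beta D_0}\big(4^{-r}+e^{-3\Lambda}\big)\le8\cdot2^{-r}\qquad(\beta D_0\le r\le\Lambda).
\end{equation}

\emph{Small powers of $\K$.} Put $D=2\beta D_0$ and $\tau=1/(8\pi\Lambda D)$, and define
\[
\psi=\sum_u\omega_D(u)\,\Th_{u\tau}\psi_0 .
\]
It has total mass zero and norm at most $16$. The event $I=1$ requires all $M\theta$ tokens in the last $M$ columns to survive. Since $M\theta\tau\ge c\beta^3$, we get $\psi(I)\ge0.9-12e^{-M\theta\tau}\ge1/2$ for large $n$.

For $r\ge D/2$, the bound on $\|\K^r\psi\|$ follows from \eqref{eq:large}. For $r<D/2$ we use Jackson's theorem \cite[Chapter 4]{Che}: for $r\le D$, every $F\in C^r[-1,1]$ is within
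\[
\frac{(\pi/2)^r\,\|F^{(r)}\|_\infty}{(D+1)D\cdots(D-r+2)}
\]
of a polynomial of degree at most $D$. Given $f$ with $|f|\le1$, let $F(t)=(\Th_t\K^r\psi_0)(f)$. Since $\frac d{dt}\Th_t\K=\Lambda\Th_t(\K-\mathrm{Id})$, we have $|F^{(r)}|\le4(2\Lambda)^r$. On $[0,4D^2\tau]$, the function $F$ is therefore within $4(4\pi\Lambda D\tau)^r=4\cdot2^{-r}$ of a polynomial of degree at most $D$. As $\omega_D$ annihilates such polynomials,
\[
|(\K^r\psi)(f)|=\Big|\sum_u\omega_D(u)F(u\tau)\Big|\le16\cdot2^{-r}.
\]
Taking the supremum over $f$ completes the proof.
\end{proof}

\end{document}
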